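# Imitation Learning by Coaching: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Coaching trains a policy on demonstrations that start near the learner's own preferences and move toward those of an oracle. He, Daumé III and Eisner showed that this procedure finds a policy whose excess task loss is controlled by the best training loss on the coach's labels. Their proof combines an induction, a case analysis for two actions, and a quoted regret theorem for *Follow-The-Leader*. We replace these with one inequality for a potential function and one comparison of scores. The proof uses no regret theorem, covers any finite action set, and applies directly to losses averaged over states.

## 1 Introduction

A policy trained by imitation is tested in the states that its own actions produce. Dataset Aggregation (DAgger) [2] accounts for this by repeatedly running the learner and asking an oracle to label the visited states. When the oracle is hard to imitate, He, Daumé III and Eisner [1] let a *coach* provide easier labels. Their main result [1, Theorem 4] is that, after on the order of $uT\log T$ iterations, some policy satisfies

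$$J(\pi)\le J(\pi^*)+uT\tilde\epsilon_N+O(1).$$

Here $J$ is the task loss over $T$ steps, $u$ bounds the cost of one mistake, and $\tilde\epsilon_N$ is the best average loss on the coach's labels.

The original proof runs a be-the-leader induction, splits a mixed regret into two sums, and bounds the first sum by cases when there are two actions. For the second sum, which holds most of the difficulty, it quotes a theorem of Hazan *et al.* [3].

We instead follow a single quantity: the minimum training loss plus a multiple of a log-determinant. In each iteration its increase pays for the learner's loss, up to $O(1/N)$ (Section 3.1). The coach needs almost no analysis, because it coincides with the oracle once its parameter is small. An example explains how the hypotheses of [1] must be read (Section 4).

Our contribution is this short, complete derivation. Its ingredients are known, and we credit them in Section 5.

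## 2 Background

Consider a Markov decision problem with a finite action set $A$, a horizon $T\ge2$ and immediate losses $L(s,a)\in[0,1]$. For a policy $\pi$, write $J(\pi)$ for its expected total loss and $d_\pi$ for its state distribution averaged over the $T$ steps. The oracle plays $\pi^*(s)=\arg\min_a L(s,a)$.

The learner chooses weights from a non-empty compact convex set $W\subset\mathbb R^d$ of diameter at most $D>0$. Given a feature map $\phi$, it plays $\pi_w(s)\in\arg\max_a w^\top\phi(s,a)$. It is trained with a surrogate loss $\ell(s,w,a)$, where $a$ is the demonstrated action.

### 2.1 Reduction to Classification

Let $Q_t(s,a)$ be the expected $t$-step loss of taking action $a$ in state $s$ and following the oracle afterwards. Put $V_t(s)=Q_t(s,\pi^*(s))$ and $V_0=0$. The *error rate* of a policy is

$$e(\pi)=\Pr_{s\sim d_\pi}[\pi(s)\ne\pi^*(s)].$$

The following reduction is due to Ross *et al.* [2].

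**Lemma 1.** *If $Q_t(s,\pi(s))-V_t(s)\le u$ for all $s$ and $1\le t\le T$, then $J(\pi)\le J(\pi^*)+uT\,e(\pi)$.*

*Proof.* Along a trajectory of $\pi$ we have $\mathbb E\,L(s_t,a_t)=\mathbb E[Q_{T-t+1}(s_t,a_t)-V_{T-t}(s_{t+1})]$. Summing over $t$ and subtracting $J(\pi^*)=\mathbb E\,V_T(s_1)$ gives

$$J(\pi)-J(\pi^*)=\sum_{t=1}^T\mathbb E\big[Q_{T-t+1}(s_t,a_t)-V_{T-t+1}(s_t)\big].$$

The bracket is zero when $a_t=\pi^*(s_t)$ and at most $u$ otherwise. $\square$

## 3 Imitation by Coaching

The algorithm of [1] starts with $\pi_1=\tilde\pi_1=\pi^*$. In iteration $i\ge2$ the learner runs $\pi_i=\pi_{w_i}$, and the coach labels each visited state with a *hope action*

$$\tilde\pi_i(s)\in\arg\max_{a\in A}\ \lambda_i\,w_i^\top\phi(s,a)-L(s,a),\qquad\lambda_i\ge0. \tag{1}$$

After each iteration $i\ge1$, the learner fits all the data collected so far. As in the analysis of [1], we use exact expectations:

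$$\tilde\ell_i(w)=\mathbb E_{s\sim d_{\pi_i}}\,\ell(s,w,\tilde\pi_i(s)),\qquad F_i=\sum_{j=1}^i\tilde\ell_j,\qquad w_{i+1}\in\arg\min_{w\in W}F_i(w).$$

Any minimizer may be chosen. The best average loss in hindsight is $\tilde\epsilon_N=\frac1N\min_W F_N$.

### 3.1 Theoretical Analysis

Fix positive constants $b,m,R,C,\epsilon$, and assume the following.

* **(A1) Surrogate loss.** We have $\ell(s,w,a)\ge\mathbf 1[\pi_w(s)\ne a]$. The loss of each training example has the form $f(Xw)$, where $X$ is a matrix of operator norm at most $R$, and $f$ is $b$-Lipschitz and $m$-strongly convex on $XW$. Both $f$ and $X$ may depend on the state, the label and the iteration.
* **(A2) Scores and gap.** We have $\|\phi(s,a)\|\le R$ and $\|w_i\|\le C$. Also, $L(s,a)-L(s,\pi^*(s))\ge\epsilon$ whenever $a\ne\pi^*(s)$.
* **(A3) Cost of a mistake.** Every $\pi_i$ satisfies the hypothesis of Lemma 1. This always holds with $u=T$, so we may take $0\le u\le T$.

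These are the assumptions under which [1, Section 3.1] proves its theorem, with a wider class of losses. There, $X$ is a single feature row, $|f'|\le b$ and $f''\ge m$. We take that row to be fixed once the example is collected, as the regret theorem quoted in [1] requires. The choice $X=I$ also covers Lipschitz losses that are strongly convex in $w$. For two actions, the gap in (A2) is the one used in [1]. Section 4 discusses the case of more actions.

Let $n_\lambda$ be the number of iterations $i\in\{2,\dots,N\}$ with $\lambda_i\ge\epsilon/(2RC)$, and put

$$\Gamma_N=\frac{b^2}{2m}\left[1+d\log\left(1+\Big(\frac{DRmN}{b}\Big)^2\right)\right].$$

**Theorem 1.** *Under (A1)–(A3), for every $N\ge2$ some $\pi\in\{\pi_2,\dots,\pi_N\}$ satisfies*

$$J(\pi)\le J(\pi^*)+uT\tilde\epsilon_N+\frac{uT}{N}\big(1+n_\lambda+\Gamma_N\big). \tag{2}$$

*In particular, if $N=\Omega(uT\log T)$ and $n_\lambda=O(\log N)$, then $J(\pi)\le J(\pi^*)+uT\tilde\epsilon_N+O(1)$.*

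As in [1], the $O(1)$ treats $d,b,m,D,R$ as constants. The condition on $n_\lambda$ is implicit in the last step of the original proof. It holds for every fixed schedule $\lambda_i\to0$ when $\epsilon/(2RC)$ is fixed, since $n_\lambda$ is then bounded. The statement in [1] also allows $\pi=\pi_1$, the oracle itself, for which the bound is trivial. Theorem 1 gives it for a *learned* policy.

To prove the theorem, let $\mathbb E_i$ denote expectation over the examples of iteration $i$. Set $c=b^2/(2m)$ and $\delta=b^2/(m^2D^2N)$, and define

$$B_i=\delta I+\sum_{j=1}^i\mathbb E_j[X^\top X],\qquad \Phi_i=\min_W F_i+c\log\det B_i.$$

The term $\delta I$ appears only in the analysis.

**Lemma 2.** *For $2\le i\le N$, we have $\tilde\ell_i(w_i)\le\Phi_i-\Phi_{i-1}+c/N$.*

*Proof.* Write

$$v=w_{i+1}-w_i,\qquad q=v^\top B_iv,\qquad \Delta=\log\frac{\det B_i}{\det B_{i-1}}.$$

The eigenvalues of $B_i^{-1/2}B_{i-1}B_i^{-1/2}$ lie in $(0,1]$, so each is at least their product $e^{-\Delta}\ge1-\Delta$. Thus $\Delta\ge0$ and $B_i-B_{i-1}\preceq\Delta B_i$, which gives

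$$\big(\mathbb E_i\|Xv\|\big)^2\le\mathbb E_i\|Xv\|^2=v^\top(B_i-B_{i-1})v\le\Delta q. \tag{3}$$

Consider $g(t)=F_i(w_i+tv)$ for $t\in[0,1]$. Since $w_i$ minimizes $F_{i-1}$ and each $f$ is $b$-Lipschitz, (3) gives $g(t)-g(0)\ge-tb\sqrt{\Delta q}$. So the right derivative of $g$ at $0$ is at least $-b\sqrt{\Delta q}$. By (A1), $g$ is strongly convex with modulus

$$m\sum_{j\le i}\mathbb E_j\|Xv\|^2=m\big(q-\delta\|v\|^2\big).$$

Using $\|v\|\le D$ and then completing the square in $\sqrt q$, we obtain

$$g(1)-g(0)\ \ge\ -b\sqrt{\Delta q}+\frac m2q-\frac m2\delta D^2\ \ge\ -c\Delta-\frac cN.$$

The left side equals $\min_W F_i-\min_W F_{i-1}-\tilde\ell_i(w_i)$. Rearranging proves the lemma. $\square$

*Proof of Theorem 1.* Sum Lemma 2 over $i$. Since $F_1\ge0$, $B_1\succeq\delta I$ and $B_N\preceq(\delta+NR^2)I$,

$$\sum_{i=2}^N\tilde\ell_i(w_i)\le N\tilde\epsilon_N+cd\log\Big(1+\frac{NR^2}{\delta}\Big)+c=N\tilde\epsilon_N+\Gamma_N. \tag{4}$$

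If $\lambda_i<\epsilon/(2RC)$, then every action $a\ne\pi^*(s)$ satisfies

$$\lambda_iw_i^\top\big(\phi(s,a)-\phi(s,\pi^*(s))\big)\le2RC\lambda_i<\epsilon\le L(s,a)-L(s,\pi^*(s)).$$

By (1), the coach is then the oracle, and so $e(\pi_i)\le\tilde\ell_i(w_i)$. In the other $n_\lambda$ iterations we use $e(\pi_i)\le1\le1+\tilde\ell_i(w_i)$. Hence

$$N\min_{2\le i\le N}e(\pi_i)\le1+\sum_{i=2}^Ne(\pi_i)\le1+n_\lambda+N\tilde\epsilon_N+\Gamma_N,$$

and Lemma 1 gives (2).

When $n_\lambda=O(\log N)$, the last term of (2) is $O(uT\log N/N)$. If $N\le T^3$, this is $O(1)$ because $N=\Omega(uT\log T)$. If $N>T^3$, it is $O(1)$ because $uT\le T^2<N^{2/3}$. $\square$

The shorter proof also improves the logarithmic term. When $DRmN/b\ge1$, the quantity $\Gamma_N$ is at most half of the corresponding term $\frac{2db^2}{m}[\log(DRmN/b)+1]$ in [1].

## 4 An Example

This section is not needed for the proof. The gap in [1, Theorem 6] is stated for "some" pair of actions, and the proof there is written for two actions, where only one pair exists. We show that with three actions, a gap for just one pair does not give the guarantee for learned policies. This is why (A2) compares the oracle's action with every other action.

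Let $A=\{-1,0,1\}$, $W=[-1,1]$, $\phi(s,a)=a$ and $\ell(s,w,a)=(1-aw)^2$. Then (A1) holds with $b=4$, $m=2$ and $R=1$, and we may take $C=1$. Let $N=\lceil T\log T\rceil$, let $\lambda_i=e^{2-i}$ for $i\ge2$, and put $\eta=\lambda_N/3$.

A state is a pair $(y,z)$. The label $y\in\{-1,1\}$ is drawn independently at each step and equals $1$ with probability $2/3$. The bit $z$ starts at $0$, and afterwards equals $1$ exactly when the previous action differed from the previous label. Define

$$L((y,z),a)=\frac z2+\eta\,\mathbf 1[a=-y]+\frac12\,\mathbf 1[a=0].$$

The oracle plays $y$, so $J(\pi^*)=0$, and (A3) holds with $u=1$. In every state the actions $y$ and $0$ differ in loss by $1/2$. Taking $\epsilon=1/2$ would give $n_\lambda\le2$.

The first loss is $\tilde\ell_1(w)=1-\frac23w+w^2$, so $w_2=1/3$. Suppose that $w_i\ge1/3$ for some $2\le i\le N$. After dropping the common term $-z/2$ in (1), action $1$ has value at least $\lambda_i/3-\eta\ge0$, while the other two actions have negative value. The coach therefore always demonstrates $1$, and $\tilde\ell_i(w)=(1-w)^2$. By induction, $w_{i+1}=1-\frac{2}{3i}\ge\frac13$ for all $i\le N$.

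Every learned policy thus always plays $1$ and has $J(\pi_i)\ge(T-1)/6$. However, $N\tilde\epsilon_N\le F_N(1)=4/3$, so $J(\pi^*)+uT\tilde\epsilon_N\to0$ as $T\to\infty$.

## 5 Related Work

The algorithm, the theorem and the threshold $\epsilon/(2RC)$ are due to He, Daumé III and Eisner [1], whose analysis builds on that of DAgger [2]. Attia and Dayan [4] restate the theorem in a survey, and we know of no later independent proof. Balakrishna *et al.* [5] study the related problem of a supervisor that converges over time. They assume strongly convex squared losses and reduce to existing regret guarantees.

The closest predecessor of (4) is the *Follow-The-Leader* theorem of Hazan *et al.* [3]. We take from that work the use of a log-determinant and of an auxiliary multiple of the identity. Its proof expands gradients at intermediate points, combines optimality conditions at consecutive leaders, and bounds a sum of quadratic forms in inverse matrices. It is also stated for one feature vector per round, whereas $\tilde\ell_i$ averages over many. Lemma 2 works on a single line segment and handles such averages with no extra step.

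Telescoping the minimum cumulative loss, in place of a be-the-leader induction, is the idea of McMahan's Strong FTRL Lemma [6]; see also Orabona [7]. Those treatments bound each increment through the dual norm of a subgradient. We avoid dual norms by using the comparison between quadratic forms and determinants behind (3), which is known from linear bandits [8, Lemma 12].

## 6 Conclusion and Future Work

The coaching guarantee follows from two facts. One potential pays for the learner's losses on any sequence of labels, and the coach's labels are the oracle's in all but $n_\lambda$ iterations. Neither fact compares $\tilde\epsilon_N$ with the loss in hindsight of ordinary DAgger, which visits different states. Finding conditions under which coaching makes this loss smaller is a natural next step.

## References

[1] H. He, H. Daumé III, and J. Eisner. Imitation learning by coaching. In *NIPS*, 2012.

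[2] S. Ross, G. J. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

[3] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007. Conference version with A. Kalai in *COLT*, 2006.

[4] A. Attia and S. Dayan. Global overview of imitation learning. arXiv:1801.06503, 2018.

[5] A. Balakrishna, B. Thananjeyan, J. Lee, F. Li, A. Zahed, J. E. Gonzalez, and K. Goldberg. On-policy robot imitation learning from a converging supervisor. In *CoRL*, 2019.

[6] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 18, 2017.

[7] F. Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213.

[8] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.
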